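# The Complexity of Pure Equilibria Beyond the 1/e Bound in the Behavioral Multi-Target Attacker-Defender Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the game of Abdallah, Cason, Bagchi and Sundaram, in which an attacker and a defender divide their budgets among assets and perceive probabilities through Prelec weighting. They proved that a pure Nash equilibrium (PNE) exists when all attack success probabilities are below $1/e$. We determine what happens when $1/e$ is replaced by any fixed $\theta\in(1/e,1)$. We take common asset values, success probabilities $e^{-x}h_i(y)$ with concave splines $h_i$, and fixed rational Prelec exponents, the attacker's being less than one. Distinguishing games with a PNE from games with no $\tau$-approximate PNE, for $\tau$ given in binary, is $\mathrm{P}^{\mathrm{NP}}$-complete if the exponents are equal and $\Sigma_2^p$-complete if they differ. In the second case, $O(k\log^2k)$ assets suffice for the set of PNE to have at least $2^k$ components. The hardness relies on fine tolerances: for normalized values and inverse-polynomial $\tau$, we solve the problem in quasi-polynomial time.

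## I. Introduction

Defenders of large systems must divide limited resources among assets while attackers do the same. Such interactions are often modeled as simultaneous games with smooth success probabilities [2], [3]. When the payoffs are concave, a pure Nash equilibrium (PNE) exists [4], and Xu and Lui [3] give efficient algorithms for a strictly concave product-form model.

Abdallah, Cason, Bagchi and Sundaram [1] added Prelec's probability weighting [5] to this setting. They proved that a PNE exists, and stated that it is unique for commonly ordered asset values, provided that all success probabilities are below $1/e$. This number is the inflection point of the Prelec function. It is natural to ask whether the bound can be raised, or replaced by a checkable necessary and sufficient condition.

The closest hardness results concern other models. Deciding whether a PNE exists is $\Sigma_2^p$-complete when payoffs are given by circuits [6] or when players solve integer programs [7]. Deciding whether a mixed equilibrium exists is NP-hard in finite games with certain risk-sensitive valuations [8], [9]. Computing mixed equilibria of discrete general-sum Blotto games is PPAD-hard [10], [11]. On the positive side, equilibria of nonconcave prospect-theoretic potential games can be learned under a Polyak–Łojasiewicz condition [12]. In contrast to the hard models above, the game of [1] has continuous strategies, one constraint per player and separable payoffs, and it is concave when probabilities are perceived correctly.

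In this paper, we show that any fixed increase of the bound $1/e$ makes PNE existence harder than NP, unless $\mathrm{NP}=\mathrm{coNP}$. This holds for every rational attacker exponent below one, even with common values and product-form spline success functions that meet all the other assumptions of [1]. We first show that the game can simulate a succinctly described finite game. We then prove that the existence problem, with a tolerance given in binary, is $\mathrm{P}^{\mathrm{NP}}$-complete when the players weight probabilities alike and $\Sigma_2^p$-complete when they do not (Theorem 1). In the latter case there can be nearly exponentially many equilibria (Theorem 2). Finally, a quasi-polynomial algorithm shows that hardness is unlikely to extend to inverse-polynomial tolerances (Theorem 3).

## II. The Behavioral Multi-Target Security Game

In this section, we describe the game and the computational problem. Throughout, $\alpha_A,\alpha_D\in(0,1]$ are fixed rationals and $\theta\in(0,1)$ is fixed. Constants may depend on these three numbers, and $c$ denotes a positive constant that may change between occurrences.

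### A. Defender's and Attacker's Utilities

There are $n$ assets. Asset $i$ has value $v_i>0$ to both players, so $L_i=G_i=v_i$ in the notation of [1]. Given budgets $B,P>0$, the defender and the attacker choose from
$$X=\Big\{x\in\mathbb R^n_{\ge0}:\sum_i x_i\le B\Big\},\qquad Y=\Big\{y\in\mathbb R^n_{\ge0}:\sum_i y_i\le P\Big\},$$
respectively. Asset $i$ is compromised with probability $p_i=e^{-x_i}h_i(y_i)$. Player $k\in\{A,D\}$ perceives a probability $p$ as $w_k(p)=\exp(-(-\log p)^{\alpha_k})$. The defender minimizes $C$ and the attacker maximizes $U$, where
$$C(x,y)=\sum_i v_iw_D(p_i),\qquad U(x,y)=\sum_i v_iw_A(p_i).$$

**Definition 1.** The game is a *$\theta$-game* if its values and budgets are rational and each $h_i$ is a $C^2$ cubic spline on $[0,P]$, with rational knots and coefficients, such that
$$h_i(0)=0,\qquad h_i'>0,\qquad h_i''\le0,\qquad h_i(P)<\theta .$$

Each $h_i$ extends to an increasing concave $C^2$ function from $[0,\infty)$ to $[0,\theta)$. Thus $p_i$ satisfies Assumption 1 of [1], whose log-convexity and cross-derivative conditions hold with equality.

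### B. Nonlinear Probability Weighting

Write $W_k(t)=\exp(-t^{\alpha_k})$, so that $w_k(p)=W_k(-\log p)$. We use three elementary facts.

**(F1)** The function $W''=(\alpha^2t^{2\alpha-2}+\alpha(1-\alpha)t^{\alpha-2})W$ is positive and decreasing. Both $W'$ and $W''$ are bounded for $t\ge\log(1/\theta)$. Hence $C$ and $U$ are convex in $x$, and their derivatives in $x_i$ are $O(v_i)$.

**(F2)** For $\alpha<1$, $w''(p)$ has the sign of $(1-\alpha)/t+\alpha t^{\alpha-1}-1$, where $t=-\log p$. Hence $w$ is strictly concave on $[0,1/e]$ and strictly convex on $[1/e,1]$, and $w'\ge w'(1/e)=\alpha$.

**(F3)** We have $w(p)\le2^{-l}$ for $p\le\exp(-l^{1/\alpha})$. Together with (F2), this shows that $\mathrm{poly}(l)$ digits of $p\in[0,\theta]$ determine $w(p)$ to within $2^{-l}$.

We also use Rosen's existence theorem [4]: a PNE exists if the strategy sets are nonempty, compact and convex, the payoffs are continuous, $C$ is convex in $x$, and $U$ is concave in $y$.

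### C. The Existence Problem

A *$\tau$-best response* is a strategy within $\tau$ of optimal. A *$\tau$-PNE* is a pair of mutual $\tau$-best responses. Since the payoffs are transcendental, we use a promise problem.

**Definition 2.** The input of $\mathrm{PNE}(\alpha_A,\alpha_D,\theta)$ is a $\theta$-game and a rational $\tau>0$, written in binary. An algorithm must accept if the game has an exact PNE and reject if it has no $\tau$-PNE.

Every lower bound for this problem also applies to deciding exact existence.

## III. Components of the Construction

In this section, we define the finite games to be simulated and the two kinds of assets that simulate them. In Sections III and IV we assume $\alpha_A<1$ and $\theta>1/e$.

### A. Menus

Define
$$\kappa(z,z')=\begin{cases}4\min(z,3z)\,|z'|&\text{if }\alpha_A\ne\alpha_D,\\ -4zz'&\text{if }\alpha_A=\alpha_D.\end{cases}$$

**Definition 3.** A *menu* is a Boolean circuit that, given a string $u$, says whether $u$ is an *option* and outputs integers $z(u)$ and $R(u)$. At least one string must be an option. The score of option $u'$ against option $u$ is
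$$\Pi(u'\mid u)=R(u')+\kappa(z(u),z(u')).$$
Option $u$ is *stable* if it maximizes $\Pi(\cdot\mid u)$, and *strictly stable* if it is the only maximizer.

The next lemma uses the digit packing familiar from Karp's knapsack reduction [13].

**Lemma 1.** *From a menu one can compute, in polynomial time, affine functions $Z,Q,\bar R$ on $\{0,1\}^N$ with integer coefficients and the following properties.*

1. *The options correspond bijectively to certain strings $b$, called valid. On these, $Z(b)=z(u)$, $\bar R(b)=R(u)$ and $Z(b)^2=Q(b)$.*
2. *On all other strings, $Z(b)^2-Q(b)\ge1$.*
3. *$Z(b)=Z_0-\sum_jq_jb_j$ with every $q_j\ge1$.*

*Moreover, $N$ is linear in the size of a circuit that computes the menu and $z(u)^2$.*

*Proof.* Write that circuit with NAND gates, and take a binary variable for each input and gate. For a gate with inputs $a,a'$ and output $o$, impose $a+a'+2o-o'=2$, where $o'$ is a new binary variable. This forces the correct output and determines $o'$. For each input $a$, impose $a+\bar a=1$ with $\bar a$ new. Finally, require the option bit to equal one.

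Write these equations as $E_l(b)=0$ for $l\ge1$. Variables have coefficients in $[-2,2]$, and $|E_l(b)|\le3$. Thus $E=\sum_l10^lE_l$ vanishes exactly when all the equations hold, and every variable has a nonzero coefficient in $E$.

Let $Z',Q,\bar R$ be the linear forms that read $z,z^2,R$ from the output bits. Let $M$ be an integer exceeding the sum of the absolute coefficients of $Z'$ and $Q$, and put $Z=Z'+ME$. If $E(b)\neq0$, then $|Z(b)|\ge9M$, which gives property 2. Every variable has a nonzero coefficient in $Z$. Replacing $b_j$ by $1-b_j$ where that coefficient is positive gives property 3. ∎

### B. Switch Assets

S-shaped returns are known to encode binary decisions [14]. We show that an arbitrarily short convex part of $w_A$ suffices for this, even when the true returns are concave.

**Lemma 2.** *There is a nondecreasing concave $C^2$ cubic spline $H$ on $[0,\infty)$, with $H(0)=0$ and $\sup H<\theta$, for which $F=w_A\circ H$ has the following properties. For some $m>0$, $s_0>0$ and $s_1=s_0+1$,*
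$$F(s)/m-s=\mathrm{const}-\Gamma(s),\qquad \Gamma(s_0)=\Gamma(s_1)=0,\qquad \Gamma(s)\ge c\min(d^2,d),$$
*where $d=\operatorname{dist}(s,\{s_0,s_1\})$. Also, $F''<0$ on disjoint compact intervals $I_0,I_1$ that contain $s_0,s_1$ in their interiors.*

*The function $H$ is a rational spline with a rescaled argument. The scale, $m$ and $s_0$ can be computed to $l$ digits in time $\mathrm{poly}(l)$.*

*Proof.* Fix rationals $1/e<\bar p_0<\bar p_1<\theta$. Let $\hat H$ be piecewise linear through
$$(0,0),\qquad(\alpha_A\bar p_0,\ \bar p_0),\qquad(\alpha_A\bar p_0+1,\ \bar p_1),$$
and constant afterwards. It is concave.

The line through the two kinks of $\hat F=w_A\circ\hat H$ has slope $\hat m\in(0,1)$. By (F2), $\hat F$ has slope at least $1$ on the first piece, is strictly convex on the second, and is constant on the third. So it lies below that line by at least $c$ times the distance to the nearest kink.

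Round the kinks by convolving $\hat H$, extended linearly to the left, with a triangular kernel of small rational half-width $\varrho$. This gives a rational concave $C^2$ cubic spline $H$ with $F-\hat F=O(\varrho)$. By the intermediate value theorem, for some $m=\hat m+O(\varrho)$ the maxima of $F(s)-ms$ on the two sides of the midpoint of the kinks are equal. All maximizers lie within $O(\varrho)$ of a kink.

At a maximizer near kink $b\in\{0,1\}$ we have $F'=m$, so $H'=\hat m/w_A'(\bar p_b)+O(\varrho)$. The number $\hat m/w_A'(\bar p_b)$ lies strictly between the two slopes of $\hat H$ at that kink. Let $I_b$ be the interval on which $H'$ is within a small fixed distance of this number. There $H''\le-c/\varrho$, so $F''=w_A''H'^2+w_A'H''<0$ for small $\varrho$.

Hence there is exactly one maximizer near each kink, and it is nondegenerate. Since $F$ is bounded, the lower bound on $\Gamma$ follows. Fix $\varrho$ and rescale the argument so that the maximizers are one unit apart.

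For the computation, $F''$ is bounded away from zero on $I_0\cup I_1$. The difference of the two local maxima has derivative in $m$ bounded away from zero as well. Nested bisection therefore finds $m$ and the maximizers. ∎

### C. Core Assets

Two further assets will carry all interaction between the players. Let $T_1=2$ and let $T_2>2$ be rational. For $i=1,2$, define
$$v_i=\frac1{|W_D'(T_i)|},\qquad \ell_i=v_i|W_A'(T_i)|,\qquad \Phi_{k,i}(\eta,r)=v_iW_k\big(T_i+\eta-\log(1+r/\ell_i)\big).$$
At the origin, $\partial_r\Phi_{A,i}=1$ and $\partial_\eta\Phi_{D,i}=-1$. The mixed derivatives of $\Phi_{A,i}$ and $\Phi_{D,i}$ there are $-\beta_i$ and $-\gamma_i$, where
$$\beta_i=v_iW_A''(T_i)/\ell_i,\qquad\gamma_i=v_iW_D''(T_i)/\ell_i .$$
Put
$$a_i=-\tfrac12\partial_r^2\Phi_{A,i}(0,0),\quad \omega=\tfrac12\sum_{i=1}^2 v_iW_D''(T_i),\quad \vartheta_A=\frac{\beta_2}{\beta_1+\beta_2},\quad \vartheta_D=\frac{\gamma_2}{\gamma_1+\gamma_2}.$$

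Fix $T_2$ so close to $2$ that $\ell_1/\ell_2\in(0.9,1.1)$ and $\vartheta_A,\vartheta_D\in(0.4,0.6)$. If $\alpha_A\ne\alpha_D$, then $W_D''/W_A''$ is analytic and nonconstant. In that case we also require it to take different values at $T_1$ and $T_2$, which means $\vartheta_A\ne\vartheta_D$.

The attacker will split an extra amount $z$ between the core assets in shares $\vartheta_1(z)$ and $\vartheta_2(z)=1-\vartheta_1(z)$. If $\alpha_A=\alpha_D$, let $\vartheta_1\equiv\vartheta_A-0.1$. Otherwise let
$$\vartheta_1(z)=\begin{cases}\vartheta_A-\tfrac12(\vartheta_A-\vartheta_D)&z\ge0,\\ \vartheta_A+\tfrac12(\vartheta_A-\vartheta_D)&z<0.\end{cases}$$
All shares lie in $(0.3,0.7)$. Define
$$f(z)=\big(\beta_2\vartheta_2(z)-\beta_1\vartheta_1(z)\big)z,\qquad g(z)=\frac{\gamma_1\vartheta_1(z)-\gamma_2\vartheta_2(z)}{2\omega}\,z .$$

**Lemma 3.** *There is a constant $\rho>0$ such that $g(z)f(z')=\rho\,\kappa(z,z')$ for all $z,z'$.*

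*Proof.* We have
$$f(z)=(\beta_1+\beta_2)(\vartheta_A-\vartheta_1(z))z,\qquad g(z)=\frac{\gamma_1+\gamma_2}{2\omega}(\vartheta_1(z)-\vartheta_D)z.$$
If $\alpha_A\neq\alpha_D$, these are positive multiples of $(\vartheta_A-\vartheta_D)|z|$ and $(\vartheta_A-\vartheta_D)\min(z,3z)$. If $\alpha_A=\alpha_D$, then $\vartheta_A=\vartheta_D$, and they are positive multiples of $z$ and $-z$. ∎

**Remark 1.** Below, $g(z)$ is the defender's reaction to $z$, and $g(z)f(z')$ is its effect on the attacker's payoff from $z'$. With equal exponents, $g(z)f(z)\le0$ for every choice of shares. With different exponents, a share between $\vartheta_D$ and $\vartheta_A$ makes the defender's reaction reward the attack that caused it.

## IV. Simulating a Menu

In this section, we assemble a game whose equilibria track the stable options of a given menu.

### A. Game Formulation

We first allow real coefficients and round them at the end. Apply Lemma 1 and index the bits by $j=3,\dots,N+2$. Let $K\ge2$ be an integer of polynomial length that exceeds $N$, the sum of all absolute coefficients of $Z,Q,\bar R$, and $1+|g(Z(b))|$ for every $b$.

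We write $\tilde O(a)$ for a quantity of absolute value at most $K^{O(1)}a$. Let $\Lambda$ be a sufficiently large constant power of $K$; the exponents hidden in $\tilde O$ do not depend on that power. Set
$$\delta=\Lambda^{-3},\qquad \tau=\delta^2/\Lambda,\qquad B=2\delta K .$$

*Core assets $i=1,2$.* Define $\psi_i$ by $\psi_i(0)=\psi_i'(0)=0$ and
$$\psi_i''(t)=\begin{cases}2(\Lambda/\vartheta_i(t)-a_i)&\delta^2\le|t|\le\Lambda^{-2},\\0&|t|\ge2\Lambda^{-2},\end{cases}$$
with linear interpolation elsewhere. Then $\psi_i$ is convex, $|\psi_i'|=O(1/\Lambda)$, and
$$\psi_i(t)\ge\min(\Lambda t^2,|t|/\Lambda).\tag{1}$$
Asset $i$ has value $v_i$ and
$$h_i(y_i^\circ+t)=e^{\delta K-T_i}\Big(1+\frac{t-\psi_i(t)}{\ell_i}\Big),$$
where $y_i^\circ=\ell_i+O(1/\Lambda)$ is chosen so that $h_i(0)=0$. Its contribution to player $k$'s objective is $\Phi_{k,i}(x_i-\delta K,\ t-\psi_i(t))$.

*Switch assets $j\ge3$.* Let $\pi_j=\tilde O(\Lambda)$ be the coefficient of $b_j$ in $\rho\bar R+\Lambda Q$. Put
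$$\sigma_j=\delta q_j,\qquad h_j(y)=H(y/\sigma_j),\qquad v_j=(\sigma_j+\delta^2\pi_j)/m .$$
These values are positive and $\tilde O(\delta)$.

*Attack budget.* Let $P=y_1^\circ+y_2^\circ+\delta Z_0+s_0\sum_j\sigma_j$. Then $h_i(P)<2.2e^{-2}<1/e$ for $i=1,2$. By (F2), the core terms of $U$ are concave in $y$.

For $|\xi|\le K$, let $x(\xi)=(\delta(K+\xi),\ \delta(K-\xi),\ 0,\dots,0)$. For a string $b$, let $y(b)$ be given by
$$y_i=y_i^\circ+\delta\,\vartheta_i(Z(b))Z(b),\qquad y_j=\sigma_js_{b_j}.$$
This strategy spends exactly $P$.

Conversely, for any $y\in Y$, write $y_i=y_i^\circ+\delta\zeta_i$. Let $b_j(y)$ be the index of the point of $\{s_0,s_1\}$ nearest to $y_j/\sigma_j$, and let $d_j$ be the distance to it. Put $d=\max_jd_j$, and let $\varsigma\ge0$ be the unspent attack budget.

### B. Best Responses

Define
$$J(\xi,b)=\rho\bar R(b)+\xi f(Z(b))-\Lambda\big(Z(b)^2-Q(b)\big).$$

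**Lemma 4.** *Let $y$ be an $O(\tau)$-best response to $x(\xi)$, and let $b=b(y)$. Then $b$ is valid, $d=\tilde O(1/\Lambda)$, and*
$$J(\xi,b)\ge\max_{b'}J(\xi,b')-\tilde O(1/\Lambda),\qquad \zeta_i=\vartheta_i(Z(b))Z(b)+\tilde O(1/\Lambda).$$

*Proof.* Let $U_l$ be the term of $U$ for asset $l$, so that $U=P-\varsigma+\sum_l(U_l-y_l)$. Below, "const" may depend on $\xi$ but not on $y$.

*Step 1: expansions.* Lemma 2 gives $F(s_1)-F(s_0)=m$. Hence each switch satisfies
$$U_j-y_j=\mathrm{const}+\delta^2\pi_jb_j-\sigma_j\Gamma(y_j/\sigma_j)+\tilde O\big(\Lambda\delta^2\min(d_j,1)\big).\tag{2}$$

For $t=\tilde O(\delta)$ we have $\psi_i(t)=(\Lambda/\vartheta_i(t)-a_i)t^2+\tilde O(\Lambda\delta^3)$. Taylor's theorem gives
$$\Phi_{A,i}(\eta,r)=\Phi_{A,i}(\eta,0)+r-\beta_i\eta r-a_ir^2+O(|\eta|^3+|r|^3).$$
On substituting $r=t-\psi_i(t)$, the terms in $a_i$ cancel. So whenever $\zeta_1,\zeta_2=\tilde O(1)$,
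$$\sum_{i=1}^2(U_i-y_i)=\mathrm{const}-\delta^2\Big[\Lambda\sum_{i=1}^2\frac{\zeta_i^2}{\vartheta_i(\zeta_i)}+\xi(\beta_1\zeta_1-\beta_2\zeta_2)\Big]+\tilde O(\Lambda\delta^3).\tag{3}$$
Collecting the constants into $U_0(\xi)$, we obtain for every $b'$
$$U(x(\xi),y(b'))=U_0(\xi)+\delta^2\big[J(\xi,b')+\tilde O(\Lambda\delta)\big].\tag{4}$$

*Step 2: localization.* The function $\Phi_{A,i}$ is concave in $r$ on the feasible range, and $\partial_r\Phi_{A,i}(\eta,0)=1+\tilde O(\delta)$. By (1), $\psi_i(t)\ge\Lambda\delta|t|$ for $|t|\ge\delta$. So for every feasible $t$,
$$\Phi_{A,i}(\eta,t-\psi_i(t))-t\le\Phi_{A,i}(\eta,0)-\tfrac12\psi_i(t)+\tilde O(\delta^2).$$
Combine this with (2) and compare with (4), where $J=\tilde O(\Lambda)$. Near-optimality of $y$ gives
$$\varsigma+\tfrac12\sum_i\psi_i(\delta\zeta_i)+\sum_j\sigma_j\Gamma(y_j/\sigma_j)=\tilde O(\Lambda\delta^2).$$
By (1) and Lemma 2, it follows that $\zeta_i=\tilde O(1)$, $d=\tilde O(1/\Lambda)$ and $\varsigma/\delta=\tilde O(\Lambda^{-2})$. In particular, (3) applies to $y$.

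*Step 3: comparison.* Put $z=\zeta_1+\zeta_2$ and $\Delta=\zeta_1-\vartheta_1(z)z$. The budget identity reads
$$z=Z(b)-\varsigma/\delta+\tilde O(d).$$
The function $\zeta\mapsto\zeta^2/\vartheta_i(\zeta)$ is $C^1$ and $2$-strongly convex. At $\zeta=\vartheta_i(z)z$ it has value $\vartheta_i(z)z^2$ and derivative $2z$. Hence
$$\sum_i\zeta_i^2/\vartheta_i(\zeta_i)\ge z^2+2\Delta^2.$$
Substituting into (2) and (3) yields
$$\frac{U-U_0(\xi)}{\delta^2}\le J(\xi,b)-2\Lambda\Delta^2-\frac{\varsigma}{\delta^2}-\frac{cd^2}{\delta}+\tilde O\Big(|\Delta|+\frac{\Lambda\varsigma}{\delta}+\Lambda d+\Lambda\delta\Big).$$
The error terms satisfy
$$\tilde O(|\Delta|)\le\Lambda\Delta^2+\tilde O(1/\Lambda),\quad \tilde O(\Lambda\varsigma/\delta)\le\varsigma/\delta^2,\quad \tilde O(\Lambda d)\le cd^2/\delta+\tilde O(\Lambda^2\delta).$$
Since $\Lambda^2\delta=1/\Lambda$, comparison with (4) gives
$$J(\xi,b)-\Lambda\Delta^2\ge\max_{b'}J(\xi,b')-\tilde O(1/\Lambda).$$
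This proves the bound on $J$ and shows that $\Delta=\tilde O(1/\Lambda)$. The formula for $\zeta_i$ follows because $z=Z(b)+\tilde O(1/\Lambda)$. Finally, $J=\tilde O(1)$ on valid strings and $J\le\tilde O(1)-\Lambda$ on the others, so $b$ is valid. ∎

**Lemma 5.** *Let $y$ be an $O(\tau)$-best response to some strategy in $X$.*

1. *For $\varepsilon\ge0$, every $\varepsilon$-best response to $y$ is within $O(\varepsilon)$ of some $x(\xi)$ in the $1$-norm.*
2. *If $\zeta_i=\vartheta_i(Z(b))Z(b)+\tilde O(1/\Lambda)$ for $i=1,2$, and $x(\xi)$ is an $O(\tau)$-best response to $y$, then $\xi=g(Z(b))+\tilde O(\Lambda^{-1/2})$.*

*Proof.* The attacker can secure a positive constant payoff, and the switches are worth $\tilde O(\delta)$ in total. Hence $h_i(y_i)\ge c$ for some core asset $i$. Throughout $X$, the marginal saving from defending that asset is at least a positive constant. At a switch it is $\tilde O(\delta)$, by (F1).

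Move all unspent defense budget and all defense of the switches to asset $i$. This produces some $x(\xi)$ and saves at least $c$ per unit moved, which proves part 1.

For part 2, Taylor's theorem gives, with constants independent of $\xi$,
$$\begin{aligned}C(x(\xi),y)&=\mathrm{const}+\delta^2\big[\omega\xi^2-\xi(\gamma_1\zeta_1-\gamma_2\zeta_2)\big]+\tilde O(\Lambda\delta^3)\\&=\mathrm{const}+\delta^2\big[\omega\,(\xi-g(Z(b)))^2+\tilde O(1/\Lambda)\big].\end{aligned}$$
The choice $\xi=g(Z(b))$ is feasible, so the claim follows. ∎

### C. Equilibria and Stable Options

**Proposition 1.** *Let $\alpha_A<1$ and $\theta>1/e$. From a menu one can compute, in polynomial time, a $\theta$-game with $N+2$ assets and a rational $\tau>0$ such that:*

1. *If the game has a $\tau$-PNE, then the menu has a stable option.*
2. *Each strictly stable option yields an exact PNE. Different such options yield PNE in different connected components of the set of PNE.*

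*Proof.* For an option $u$, and a valid string $b'$ with option $u'$, Lemma 3 gives
$$J(\xi,b')=\rho\,\Pi(u'\mid u)+\tilde O\big(|\xi-g(z(u))|\big).\tag{5}$$

*Part 1.* Let $(x,y)$ be a $\tau$-PNE. By Lemma 5(1) and (F1), some $(x(\xi),y)$ is an $O(\tau)$-PNE. By Lemma 4, $b(y)$ corresponds to an option $u$. By Lemma 5(2), $\xi=g(z(u))+\tilde O(\Lambda^{-1/2})$. Lemma 4 and (5) now give, for all options $u'$,
$$\Pi(u\mid u)\ge\Pi(u'\mid u)-\tilde O(\Lambda^{-1/2}).$$
The scores are integers, so $u$ is stable.

*Part 2.* Let $u$ be strictly stable, with string $b$. Restrict the players to
$$X'=\{x(\xi):|\xi-g(z(u))|\le\Lambda^{-1/4}\},\qquad Y'=\{y\in Y:y_j/\sigma_j\in I_{b_j}\text{ for all }j\}.$$
These sets are nonempty, compact and convex. For $x\in X'$, every term of $U$ is concave on $Y'$. Hence the restricted game has a PNE $(x,y)$.

Let $y'$ be an unrestricted best response to $x$. Lemma 4, equation (5) and strict stability imply that $b(y')=b$ and $y'\in Y'$. So $y$ is also an unrestricted best response to $x$. By Lemmas 4 and 5, every unrestricted best response to $y$ lies in $X'$. So $x$ is one as well, and $(x,y)$ is a PNE of the full game.

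The argument for part 1 shows that every PNE has $y_j/\sigma_j\in I_0\cup I_1$ for all $j$. Thus $b(y)$ is locally constant on the set of PNE, which separates the components.

*Rounding.* Measure attack investments in units of $P$, so that both budgets are rational. Then round as follows.

- Round all asset values.
- For each core asset, round $h_i'(0)$ and the knots and nodal values of $h_i''$, keeping $h_i(0)=0$ and $h_i''\le0$.
- For each switch, round the scale of the argument of the rational spline in Lemma 2. Add a tiny positive rational multiple of $y_j$, so that $h_j'>0$.

All these numbers can be computed to polynomially many digits in polynomial time. By (F3), that precision gives a $\theta$-game whose payoffs differ from the original ones by at most $\delta^3$.

The arguments above use only payoff estimates with tolerance $O(\tau)$, the bounds on derivatives in $x$, convexity in $x$, and concavity on $Y'$. All four survive the rounding. For the last, the core probabilities stay below $1/e$, and $F''$ is strictly negative on the compact intervals $I_0,I_1$. ∎

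## V. Existence and Multiplicity of Pure Strategy Nash Equilibria

We can now classify the existence problem for all parameter values.

**Theorem 1.** *Fix rationals $\alpha_A,\alpha_D\in(0,1]$ and a number $\theta\in(0,1)$.*

1. *If $\theta\le1/e$ or $\alpha_A=1$, every $\theta$-game has a PNE.*
2. *If $\theta>1/e$ and $\alpha_D=\alpha_A<1$, then $\mathrm{PNE}(\alpha_A,\alpha_D,\theta)$ is $\mathrm P^{\mathrm{NP}}$-complete.*
3. *If $\theta>1/e$, $\alpha_A<1$ and $\alpha_D\ne\alpha_A$, then $\mathrm{PNE}(\alpha_A,\alpha_D,\theta)$ is $\Sigma_2^p$-complete.*

*Proof.* In case 1, $U$ is concave in $y$ and Rosen's theorem applies, as in [1, Theorem 1].

*Hardness in case 3.* Deciding whether $\exists s\,\forall r\ \varphi(s,r)$ holds, for a Boolean formula $\varphi$, is $\Sigma_2^p$-complete [15]. Identify the strings $s$ with the integers $2,\dots,2^k+1$. Use the following menu, encoding each option by exactly one string.

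| Option | Available | $z$ | $R$ |
|---|---|---|---|
| claim $s$ | always | $s$ | $-2s^2$ |
| refutation $(s,r)$ | if $\varphi(s,r)$ is false | $-s$ | $1-2s^2$ |
| reset | always | $1$ | $-5$ |

Against claim $s$, claim $s'$ scores $2s^2-2(s-s')^2$, and a refutation of $s'$ scores one more. Reset scores $2s^2-2(s-1)^2-3$. So claim $s$ is strictly stable if $s$ has no refutation, and is not stable otherwise.

Against reset, reset scores $-1$ and claim $2$ scores $0$. Against a refutation of $s$, that refutation scores $1-14s^2$ and reset scores $-5-12s$, which is larger since $s\ge2$. Thus neither reset nor any refutation is stable.

By Proposition 1, a true formula gives a game with a PNE, and a false formula gives a game with no $\tau$-PNE.

*Hardness in case 2.* Read truth assignments as binary integers. Deciding whether the largest satisfying assignment $r^*$ of a formula is odd is $\mathrm P^{\mathrm{NP}}$-complete [16]. We may assume that $0$ is a satisfying assignment.

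For each satisfying $r$, create an option $(r,0)$ with $z=0$ and $R=4r$. If $r$ is even, also create $(r,1)$ with $z=1$ and $R=4r+2$.

If $r^*$ is odd, then $(r^*,0)$ is strictly stable. If $r^*$ is even, the unique best option against $z=0$ is $(r^*,1)$, and the unique best option against $z=1$ is $(r^*,0)$. In that case no option is stable. Now apply Proposition 1.

*Membership in case 3.* By (F1) and (F3), there is a grid with coordinates of polynomial length such that rounding strategies down to it changes payoffs by at most $\tau/20$. Evaluate payoffs to within $\tau/20$. Accept if there exists a grid profile such that every grid deviation has computed gain at most $\tau/2$. A rounded PNE passes this test, and any profile that passes is a $\tau$-PNE.

*Membership in case 2.* Here $C=U$. The difference
$$\min_x\max_yU-\max_y\min_xU$$
is zero if a PNE exists, and exceeds $\tau$ if no $\tau$-PNE exists.

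A convex Lipschitz function on a simplex, given by an approximate evaluation oracle, can be minimized to polynomially many digits in oracle-polynomial time [17, Ch. 4]. So $\min_xU(x,y)$ can be approximated in polynomial time, and its maximum over $y$ can be approximated by binary search with an NP oracle. Likewise, the convex function $x\mapsto\max_yU(x,y)$ can be evaluated with an NP oracle and then minimized. Computing both terms to within $\tau/5$ decides the problem. ∎

Consequently, in cases 2 and 3, no necessary and sufficient condition for PNE existence has certificates checkable in polynomial time, unless $\mathrm{NP}=\mathrm{coNP}$. Case 3 includes a non-behavioral defender facing a behavioral attacker.

We next show that uniqueness also fails immediately above $1/e$, although common values meet the ordering hypothesis of [1, Theorem 2].

**Theorem 2.** *Let $\theta>1/e$, $\alpha_A<1$ and $\alpha_D\neq\alpha_A$. For every $k\ge2$, there is a $\theta$-game with $O(k\log^2k)$ assets whose set of PNE has at least $2^k$ connected components.*

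*Proof.* Use the menu consisting only of the $2^k$ claims above. Each is strictly stable. The integers $z$, $z^2$ and $R$ can be computed by a circuit of size $O(k\log k\log\log k)$ [18]. Apply Lemma 1 and Proposition 1. ∎

## VI. Computing Approximate Equilibria

The reductions use an exponentially small $\tau$. In this section, we show that coarser tolerances make the problem much easier. Once the defender's budget multiplier is fixed, the game reduces to a zero-sum game. A similar one-parameter reduction is used for rank-one bimatrix games [19].

**Theorem 3.** *Fix $\alpha_A,\alpha_D,\theta$ as in Theorem 1. There is an algorithm that, given a $\theta$-game with $\sum_iv_i\le1$ and a rational $\tau\in(0,1)$, either outputs a $\tau$-PNE or correctly reports that no PNE exists. On inputs of length $L$, it runs in time $L^{O(1)}\exp\big(\log^{O(1)}(3n/\tau)\big)$.*

*Proof.* Call a positive number *moderate* if it and its reciprocal are at most $\exp(\log^{O(1)}(3n/\tau))$.

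We use the knapsack method of [20] to maximize a sum of $n$ nondecreasing $[0,1]$-valued functions under one budget. Round the function values to multiples of $\varepsilon/(4n)$, find by bisection the investment needed for each level, and run dynamic programming over the total level. By (F3), for the functions below this achieves error $\varepsilon$ in time $\mathrm{poly}(L,1/\varepsilon)$.

This method estimates both players' best-response values; for the defender, we maximize the savings. So it suffices to generate a moderate-length list that contains a $\tau/2$-PNE whenever a PNE $(x^*,y^*)$ exists.

*Case 1: $U(x^*,y^*)\le\tau/(4n)$.* Then $v_iw_A(e^{-x_i^*}h_i(P))\le\tau/(4n)$ for all $i$. By bisection, find $\hat x_i\ge0$ such that $v_iw_A(e^{-\hat x_i}h_i(P))$ is at most $\tau/(2n)$, and exceeds $\tau/(4n)$ unless $\hat x_i=0$. Then $\hat x\le x^*$, so $\hat x$ is feasible, and $(\hat x,0)$ is a $\tau/2$-PNE.

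*Case 2: $U(x^*,y^*)>\tau/(4n)$.* Some asset has $v_iw_A(p_i^*)>\tau/(4n^2)$, so $v_i$ and $p_i^*$ are moderate. Hence the defender's multiplier
$$\lambda=\max_iv_i|W_D'(-\log p_i^*)|$$
is moderate, and $\sum_ix_i^*=B$.

Suppose first that $\lambda$ is known. Let $t_i$ be the least $t\ge\log(1/\theta)$ with $v_i|W_D'(t)|\le\lambda$, and put
$$\chi_i(y)=\max\{0,\ t_i+\log h_i(y_i)\}.$$
Then $\chi(y)$ is the unique minimizer of $C(x,y)+\lambda\sum_ix_i$ over $x\ge0$. In particular, $x^*=\chi(y^*)$. The same vector $\chi(y)$ minimizes
$$S(x,y)=U(x,y)+\sum_iv_i|W_A'(t_i)|\,x_i$$
over $x\ge0$. The function $\Psi(y)=S(\chi(y),y)$ is separable, with nondecreasing terms in $[0,1]$. For every $y\in Y$,
$$\Psi(y)\le S(x^*,y)\le S(x^*,y^*)=\Psi(y^*).$$
Compute $y$ that maximizes $\Psi$ to within $\varepsilon$. By this chain of inequalities, $y$ is an $\varepsilon$-best response to $x^*$, and
$$S(x^*,y)-S(\chi(y),y)\le\varepsilon.\tag{6}$$

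We claim that $\chi(y)$ is close to $x^*$. If $t_i=\log(1/\theta)$, then $\chi_i\equiv0$. Otherwise $v_i|W_D'(t_i)|=\lambda$, so $v_i$, $e^{-t_i}$ and $\mu_i=v_iW_A''(t_i+1)$ are moderate. By (F1), at distance $r$ from $\chi_i(y)$, the $i$th term of $S(\cdot,y)$ increases away from $\chi_i(y)$ at rate at least $\mu_i\min(r,1)$. So (6) gives
$$\tfrac12\mu_i\min(|x_i^*-\chi_i(y)|,1)^2\le\varepsilon.$$
For sufficiently small moderate $\varepsilon$, it follows that $\|\chi(y)-x^*\|_1\le M\sqrt\varepsilon$, where $M$ is moderate and independent of $\varepsilon$.

Let $x$ be $\chi(y)$, scaled down if it exceeds the budget. By (F1), the attacker can gain at most $\varepsilon+O(M\sqrt\varepsilon)$ by deviating from $(x,y)$. For every $x'\in X$, the minimizing property of $\chi(y)$ gives
$$C(x',y)\ge C(\chi(y),y)-\lambda\Big(B-\sum_i\chi_i(y)\Big).$$
So the defender can gain at most $O(M\sqrt\varepsilon)$. A moderate $\varepsilon$ therefore yields a $\tau/4$-PNE.

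It remains to guess $\lambda$. Where $t_i>\log(1/\theta)$, we have $|dt_i/d\lambda|=1/(v_iW_D''(t_i))$, which is moderate over the relevant range. So $t_i$, $\chi$ and $\Psi$ are Lipschitz in $\lambda$ with moderate constants, uniformly in $y$. Running the procedure on a grid of moderately many values of $\lambda$ puts a $\tau/2$-PNE on the list. ∎

Thus, for normalized values, the hardness in Theorem 1 cannot hold at inverse-polynomial $\tau$ unless every problem in NP has a quasi-polynomial algorithm.

## VII. Conclusion

This paper showed that, against a behavioral attacker, the bound $1/e$ in [1] cannot be raised by any fixed amount. Above it, the existence problem with binary tolerance is $\mathrm P^{\mathrm{NP}}$-complete for equal rational exponents and $\Sigma_2^p$-complete for different ones, in product-form games with common values. Different exponents also allow nearly exponentially many equilibria.

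The hard instances use specially designed concave success functions. We claim no hardness for the particular function $e^{-x-a}(1-e^{-y})$ emphasized in [1]. It remains open whether the running time in Theorem 3 can be made polynomial, and whether $n$ assets can produce $2^{\Omega(n)}$ equilibrium components.
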